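\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools,fullpage}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\err}{err}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bs}{\boldsymbol}
\newcommand{\mc}{\mathcal}
\newcommand{\x}{{\bs x}}
\newcommand{\y}{{\bs y}}
\newcommand{\h}{{\bs h}}
\newcommand{\g}{{\bs g}}
\newcommand{\Sig}{{\bs\Sigma}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\im}{\mathrm{i}}
\newcommand{\ct}{\mathsf{H}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
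\numberwithin{equation}{section}

\title{Learned Product Weights Compete with Every Periodic Kernel that Ranks the Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Total sensitivity kernels (TSKs) describe a function of $d$ inputs by $d$ factors, learned by minimizing a kernel norm. We ask how much accuracy this product structure gives up in $L_2$-approximation on the torus from noise-free uniform random samples. The competitors are all shift-invariant kernels whose spectrum decreases with the frequency and respects some ranking of the inputs. They include product-order-dependent weights and periodized automatic relevance determination kernels. For every square-integrable target, a TSK with $M$ samples is as accurate, up to a constant, as the best competitor for that target with $M^{1-4\varepsilon}$ samples. This holds for large $M$, up to a prescribed negative power of $M$ and the energy in interactions of order above $c_\varepsilon\log M$. The factors globally minimize a regularized norm under a budget, and $\log d\le M^{\varepsilon/5}$. If the ranking is known, explicit factors suffice for every $d$. For parametric diffusion problems, product weights then come arbitrarily close to the best $M$-term rate, while weights that do not change with $M$ can lose half an order. We also show that ranking by total Sobol' indices can cost an arbitrary power of the sample size.
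\end{abstract}
\maketitle

\section{Introduction}

Suppose that a function $f$ of many inputs $x_1,\dots,x_d$ must be reconstructed from its values at $M$ random points. A kernel method succeeds only if its kernel reflects which inputs and interactions matter. Weighted kernels $\sum_{\bs u}\gamma_{\bs u}\kappa_{\bs u}$ do this by attaching a weight to each term of the analysis of variance (ANOVA) decomposition $f=\sum_{\bs u}f_{\bs u}$. There are $2^d$ terms, so the weights need some structure.

The simplest structure is that of product weights~\cite{SW}. For parametric partial differential equations (PDEs), the established error analysis relies on richer families, namely product-order-dependent (POD) weights~\cite{KSS} and their smoothness-driven (SPOD) variants~\cite{DKLNS,KKKNS}. The corresponding results for product weights need locally supported coefficient expansions or accept a lower rate~\cite{GHS,KKKNS}. Yet Kaarnioja, Kuo, and Sloan found numerically that product weights can perform very well in lattice-based kernel interpolation~\cite{KKS}. Within a given family, weights are usually chosen by minimizing an a priori error bound~\cite{DSWW,GKS}. Lattice rules are known to tolerate some mismatch in this choice~\cite{DG}.

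Darges and Weidensager~\cite{DW} propose to learn product weights from the data. Their total sensitivity kernel (TSK) is
\begin{equation}\label{eq:tsk}
\kappa_\Sig(\x,\y)=\prod_{k=1}^d\big(1-\Sigma_k+\Sigma_k\,\phi(x_k-y_k)\big),
\end{equation}
and the factors $\Sigma_k$ minimize the norm of the interpolant. They prove strong convexity of the population objective and consistency of its finite-data version. In their experiments, neither TSKs nor automatic relevance determination (ARD) win throughout. They name the product structure as a limitation and suggest passing to POD weights. This leaves a basic question: how much accuracy is lost by learning only $d$ product factors?

We show that, for periodic kernels and uniform random points, almost nothing is lost in the algebraic rate unless interactions of very high order matter. Call a kernel \emph{ranked} if its spectrum decreases with the frequency and respects some ordering of the inputs. Kernels with product, POD, or ordered SPOD weights are ranked, and so are periodized ARD kernels. Fix $\alpha\ge1$ and $0<\varepsilon<1/4$, and let $r=\varepsilon^3(\log M)/100$. Let $f^*$ be the TSK approximation of smoothness $\alpha$ whose factors globally minimize a regularized norm under a budget. Our main result, Theorem~\ref{thm:main}, states that for large $M$, for $\log d\le M^{\varepsilon/5}$, and for \emph{every} $f\in L_2$,
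\[
\E\|f-f^*\|^2\le172\,\err_m^2+43\,\|f_{>r}\|^2+43\,M^{-2\alpha\varepsilon}\|f\|^2 .
\]
Here $f_{>r}$ collects the interactions of order above $r$, and $\err_m$ is the error of ridge regression or interpolation with any ranked kernel and $m\le M^{1-4\varepsilon}$ samples. This competitor may be tuned with full knowledge of $f$, though not on its own sample. If it ranks the inputs in their natural order, the same bound holds for every $d$ with the explicit factors
\[
\Sigma_k=\tfrac12\min\{1,r/k\}^{2\alpha}.
\]
In this sense, the ranking is the only feature of the weights that has to be learned.

Three further results mark the limits of this principle. The factors must change with $M$: for an explicit diffusion problem, every fixed product kernel loses half an order of the dimension-independent rate. This includes the population minimizer of~\cite{DW}. The ranking cannot in general be taken from total Sobol' indices. Finally, interactions of logarithmic order can force any product kernel chosen before sampling to use $n^{3/2-o(1)}$ samples where a ranked kernel needs $n^{1+o(1)}$.

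Other methods also adapt to unknown structure. Median lattice algorithms do so with designed points~\cite{PGK}, and sparse recovery does so with random points and a large dictionary~\cite{JUV,MNPSU,AG}. Good rates without knowledge of the weights are therefore known to be possible, and our upper bound borrows a discretization tool from sparse recovery. What is new is that a product kernel suffices, and that it competes with all ranked kernels function by function. The comparison rests on a lower bound that applies to every ranked spectrum, with no assumption on its rate of decay.

\subsubsection*{Structure of this work}
Section~\ref{sec:background} fixes notation and records two probabilistic tools. Section~\ref{sec:ranked} defines ranked kernels and identifies frequencies that none of them can learn. Section~\ref{sec:learning} gives the algorithm and proves Theorem~\ref{thm:main}. Section~\ref{sec:cases} treats parametric diffusion and the three limitations.

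\section{Background}\label{sec:background}
Let $\T=\R/\Z$ and $[d]=\{1,\dots,d\}$. Vectors and matrices are boldface, $\bs e_k$ is the $k$th unit vector, and $\bs1_{\bs u}=\sum_{k\in\bs u}\bs e_k$. For $\h\in\Z^d$, write $\chi_\h(\x)=\e^{2\pi\im\langle\h,\x\rangle}$, and call $|\h|_0=|\supp\h|$ the order of $\h$. The norm of $L_2(\T^d)$ is $\|\cdot\|$, and $\hat f(\h)$ denotes a Fourier coefficient. The ANOVA term $f_{\bs u}$ consists of the frequencies with support $\bs u$, so
\[
f_{>r}\coloneqq\sum_{|\bs u|>r}f_{\bs u}=\sum_{|\h|_0>r}\hat f(\h)\chi_\h .
\]
Sample points $\x^1,\x^2,\dots$ are always independent and uniform on $\T^d$. For $m$ points, put $\bs f=(f(\x^i))_{i=1}^m$ and $\|f\|_m^2=\frac1m\sum_i|f(\x^i)|^2$.

\subsection{Periodic kernels and kernel ridge regression}
A \emph{spectrum} is an even, summable function $\mu\colon\Z^d\to[0,\infty)$. It defines a kernel and a reproducing kernel Hilbert space (RKHS) norm,
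\[
\kappa(\x,\y)=\sum_\h\mu(\h)\chi_\h(\x-\y),\qquad\|v\|_\mu^2=\sum_\h\frac{|\hat v(\h)|^2}{\mu(\h)},
\]
where $0/0=0$. The kernel matrix is $\bs K=\sum_\h\mu(\h)\bs\chi_\h\bs\chi_\h^\ct$, with $\bs\chi_\h=(\chi_\h(\x^i))_{i=1}^m$. Kernel ridge regression (KRR) with parameter $\lambda\ge0$ returns
\[
\mc Af=\sum_{i=1}^mc_i\,\kappa(\cdot,\x^i),\qquad\bs c=(\bs K+m\lambda\bs I)^+\bs f ,
\]
where $^+$ is the pseudoinverse. The case $\lambda=0$ is minimum-norm interpolation whenever an interpolant exists. For $\lambda>0$, the function $\mc Af$ attains
\begin{equation}\label{eq:krr}
\min_v\ \|f-v\|_m^2+\lambda\|v\|_\mu^2=\lambda\,\bs f^\ct(\bs K+m\lambda\bs I)^{-1}\bs f .
\end{equation}
For deterministic $\mu$ and $\lambda$, the root mean squared error is $\err_m(f;\mu,\lambda)\coloneqq(\E\|f-\mc Af\|^2)^{1/2}$.

\subsection{Two probabilistic tools}
The first tool is the trigonometric case of~\cite[Theorem 1.1]{BDJR}.

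\begin{theorem}\label{thm:rip}
There are absolute constants $C,c>0$ with the following property. Let $\Lambda\subset\Z^d$ be finite, $S\ge2$, and $M\ge CS\log^2(S)\log(\e|\Lambda|)$. With probability at least $1-2\e^{-cM/S}$, every $v$ with frequencies in $\Lambda$ and $\|\hat v\|_{\ell_1}^2\le S\|v\|^2$ satisfies $\|v\|^2\le2\|v\|_M^2$.
\end{theorem}

The second is~\cite[Theorem 5.62]{V}, written for unit vectors.

\begin{theorem}\label{thm:gram}
Let $2\le m\le n$, and let $\bs z^1,\dots,\bs z^m$ be independent random unit vectors in $\R^n$ with $\E\,\bs z^i(\bs z^i)^\top=\bs I/n$. Their Gram matrix $\bs G$ satisfies, in the spectral norm and with an absolute constant $C$,
\[
\E\|\bs G-\bs I\|_2\le C\Big(\log m\cdot\E\max_i\sum_{j\ne i}G_{ij}^2\Big)^{1/2}.
\]
\end{theorem}

\section{Theory of ranked kernels}\label{sec:ranked}
A \emph{ranking} is a permutation $\sigma$ of $[d]$. The input $x_k$ has rank $\sigma(k)$, and rank one is the most important.

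\begin{definition}\label{def:ranked}
A spectrum $\mu$, or its kernel, is \emph{ranked by $\sigma$} if neither of the following operations decreases $\mu(\h)$:
\begin{enumerate}
\item moving a nonzero entry of $\h$ to a position of smaller rank at which $\h$ is zero;
\item replacing a nonzero entry of $\h$ by a nonzero integer of equal or smaller modulus.
\end{enumerate}
It is \emph{ranked} if this holds for some $\sigma$.
\end{definition}

By (2), a ranked spectrum is invariant under sign changes. The Korobov spectrum $\gamma_{\bs u}\prod_{k\in\bs u}|h_k|^{-2\alpha}$, where $\bs u=\supp\h$, is ranked for all POD weights $\gamma_{\bs u}=\Gamma_{|\bs u|}\prod_{k\in\bs u}\gamma_k$. It is also ranked for SPOD weights whose coordinate parameters decrease along a common ordering. Periodized Gaussian and Mat\'ern ARD kernels have spectra $\eta(\sum_kl_k^2h_k^2)$ with $\eta$ decreasing, so they are ranked by their length scales $l_k$.

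\subsection{A universal hyperbolic cross}
For $t>0$, define
\[
w_t^\sigma(\h)\coloneqq\prod_{k\in\supp\h}|h_k|\max\{1,\sigma(k)/t\}.
\]
We omit $\sigma$ when it is the identity. This quantity bounds from below the position of $\h$ in every ranked spectrum. To see this, we use \emph{block sets}
\begin{equation}\label{eq:block}
F=\Big\{\sum_{i=1}^\ell g_i\bs e_{j_i}\colon j_i\in B_i,\ g_i\in[H_i]\Big\},
\end{equation}
where $\ell\ge1$, the $B_i\subseteq[d]$ are disjoint and nonempty, and $H_i\in\N$. We call $\prod_i|B_i|$ the \emph{width} of $F$.

\begin{lemma}\label{lem:blocks}
Let $\mu$ be ranked by $\sigma$ and let $1\le|\h|_0=\ell\le r$. There is a block set $F$ with $\ell$ blocks, whose $H_i$ are the moduli of the nonzero entries of $\h$, such that $|F|\ge w_r^\sigma(\h)$ and $\mu\ge\mu(\h)$ on $F$.
\end{lemma}
\begin{proof}
Relabel the inputs so that $\sigma$ is the identity. Let $k_1<\dots<k_\ell$ be the support of $\h$, and list the other positive integers as $v_1<v_2<\cdots$. Then $v_t<k_i$ exactly when $t\le k_i-i$. The sets
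\[
B_i=\{k_i\}\cup\{v_t\colon t\le k_i-i,\ t\equiv1-i\bmod\ell\}\subseteq[k_i]
\]
are disjoint. The numbers $t+i-1$ that occur here are the positive multiples of $\ell$ below $k_i$. Hence $|B_i|=\lceil k_i/\ell\rceil\ge\max\{1,k_i/r\}$. With $H_i=|h_{k_i}|$, we get $|F|\ge w_r(\h)$. Each element of $F$ arises from $\h$ by the operations of Definition~\ref{def:ranked}.
\end{proof}

\subsection{Frequencies that no ranked kernel learns}
The \emph{learnability} of a frequency is
\[
\theta_\h\coloneqq\mu(\h)\,\bs\chi_\h^\ct(\bs K+m\lambda\bs I)^+\bs\chi_\h .
\]
The name and the trace bound $\sum_\h\theta_\h\le m$ come from~\cite{SDKD}. It is known that KRR fits only leading eigenfunctions under hypercontractivity and spectral assumptions~\cite{MMM}. Ranked spectra need not satisfy these assumptions, and their kernel matrices can be arbitrarily ill-conditioned.

\begin{lemma}\label{lem:learn}
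For every spectrum $\mu$, every $\lambda\ge0$, and every $f\in L_2(\T^d)$,
\begin{equation}\label{eq:learn}
\err_m(f;\mu,\lambda)^2\ge\sum_\h(1-\E\theta_\h)^2|\hat f(\h)|^2 .
\end{equation}
If a trigonometric polynomial $v$ agrees with $\chi_\h$ at the sample points and $\mu\ge\mu(\h)$ on its frequencies, then $\theta_\h\le\|v\|^2$. In particular, $0\le\theta_\h\le1$.
\end{lemma}
\begin{proof}
Shift all points by $\y$. This changes neither their distribution nor $\bs K$. The Fourier coefficient of $\mc Af$ at $\h$ becomes
\[
\mu(\h)\,\overline{\chi_\h(\y)}\;\bs\chi_\h^\ct(\bs K+m\lambda\bs I)^+\big(f(\x^i+\y)\big)_{i=1}^m ,
\]
whose average over $\y$ is $\theta_\h\hat f(\h)$. Parseval's identity and Jensen's inequality, first in $\y$ and then in the points, give~\eqref{eq:learn}.

For the second claim we may assume $\mu(\h)>0$. Then $\bs\chi_\h$ lies in the range of $\bs K$, and $\bs\chi_\h^\ct\bs K^+\bs\chi_\h$ is the least squared RKHS norm of an interpolant. So $\theta_\h\le\mu(\h)\bs\chi_\h^\ct\bs K^+\bs\chi_\h\le\mu(\h)\|v\|_\mu^2\le\|v\|^2$.
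\end{proof}

We bound learnability in two ways. The first applies when many different inputs compete with $\h$.

\begin{lemma}\label{lem:wide}
Let $F\subset\Z^d$ be finite and nonempty, with $F\cap(-F)=\emptyset$ and $\mu\ge\mu(\h)$ on $F$. Put $D=|F|^{-1}\sum_{\g\in F}\chi_\g$. For every integer $q\ge2$,
\[
\E\theta_\h\le C_q\,m^{2/q}\Big(\frac m{|F|}+\|D\|_{L_{2q}}^2\Big)^{1/2},
\]
where $C_q$ depends only on $q$. For a block set with $\ell$ blocks and width $n$, we have $\|D\|_{L_{2q}}^2\le q^{2\ell}/n$.
\end{lemma}
\begin{proof}
We may assume $m\le|F|$ and $\mu(\h)>0$. Let $\bs z^i\in\R^{2|F|}$ list the real and imaginary parts of $|F|^{-1/2}\chi_\g(\x^i)$ for $\g\in F$. These are unit vectors with second moment $\bs I/(2|F|)$, and $G_{ij}=\operatorname{Re}D(\x^i-\x^j)$. Keeping only the frequencies in $F\cup(-F)$ gives $\bs K\succeq2\mu(\h)|F|\bs G$. So $\theta_\h\le m/|F|$ whenever $\|\bs G-\bs I\|_2\le1/2$. By Markov's inequality,
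\[
\E\theta_\h\le m/|F|+2\,\E\|\bs G-\bs I\|_2 .
\]
The last term vanishes for $m=1$. Otherwise, the differences $\x^i-\x^j$ with $j\ne i$ are independent and uniform for fixed $i$, and $\|D\|^2=1/|F|$. Rosenthal's inequality for nonnegative variables~\cite{R} gives
\[
\Big(\E\Big(\sum_{j\ne i}G_{ij}^2\Big)^q\Big)^{1/q}\le C_q\Big(\frac m{|F|}+m^{1/q}\|D\|_{L_{2q}}^2\Big).
\]
Taking the maximum over $i$ costs a factor $m^{1/q}$. Theorem~\ref{thm:gram} and $\log m\le qm^{2/q}$ prove the first claim.

For a block set, $D$ is a product of $\ell$ independent averages $|B_i|^{-1}\sum_{j\in B_i}\xi_j$. The $\xi_j$ are independent, centered, and bounded by one. In the expansion of $\E|\sum_{j\in B_i}\xi_j|^{2q}$, only terms with at most $q$ distinct indices survive. There are at most $|B_i|^qq^{2q}$ of them. Each average therefore has squared $L_{2q}$-norm at most $q^2/|B_i|$.
\end{proof}

The second bound applies when the entries of $\h$ are large. Nearby sample points then spoil the conditioning, so we construct an interpolant directly.

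\begin{lemma}\label{lem:tall}
Let $\mu$ be ranked, let $\h$ have order $\ell$, and put $H=\prod_{k\in\supp\h}|h_k|$. Let $R\in\N$ and suppose that $y\coloneqq m(4R)^\ell/H\le1$. Then
\[
\E\theta_\h\le m(\e y)^R+\e^{54y}-1 .
\]
\end{lemma}
\begin{proof}
By symmetry, assume that the entries of $\h$ are nonnegative. Put $L_k=\lceil h_k/(4R)\rceil$ and
\[
\psi(\x)=\prod_{k\in\supp\h}\Big(\frac1{L_k}\sum_{j=0}^{L_k-1}\e^{2\pi\im jx_k}\Big)^2,\qquad\Psi(\x)=\sum_{i=1}^m|\psi(\x-\x^i)| .
\]
Then $\psi(\bs0)=1$, the function $|\psi|$ is even and at most one, and $\int|\psi|=\prod_kL_k^{-1}\le y/m$.

\textbf{Splitting the sample:}
A sum of independent $[0,1]$-valued variables with mean at most $y$ exceeds $R$ with probability at most $(\e y)^R$, by Chernoff's bound. Outside an event of probability $m(\e y)^R$, we thus have
\begin{equation}\label{eq:rows}
\sum_{j\ne i}|\psi(\x^i-\x^j)|\le R\qquad\text{for all }i .
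\end{equation}
Assume~\eqref{eq:rows}. We use a partition argument of Lov\'asz~\cite{L}. Divide the points into $2R$ classes, possibly empty, so that the sum of $|\psi(\x^i-\x^j)|$ over pairs in a common class is minimal. Moving one point cannot lower this sum. Hence the class of $\x^i$ contributes at most $1/2$ to~\eqref{eq:rows}.

\textbf{The interpolant:}
On the $a$th class, the matrix $(\psi(\x^i-\x^j))$ has unit diagonal and absolute off-diagonal row sums at most $1/2$. So there is a combination $P_a=\sum_jc_j\psi(\cdot-\x^j)$ over this class, with $|c_j|\le2$, that equals one on the class. Define
\[
P=1-\prod_{a=1}^{2R}(1-P_a).
\]
Then $P=1$ at all sample points, and $|P|\le\prod_a(1+|P_a|)-1\le\e^{2\Psi}-1$. Each frequency $\g$ of $P$ is supported in $\supp\h$, where $0\le g_k\le4R(L_k-1)<h_k$. Therefore $\mu(\h-\g)\ge\mu(\h)$. Lemma~\ref{lem:learn} with $v=\chi_\h\overline P$ gives $\theta_\h\le\int(\e^{4\Psi}-1)$.

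Finally, $\e^{4t}\le1+54t$ on $[0,1]$, so $\E\,\e^{4\Psi(\x)}\le(1+54y/m)^m\le\e^{54y}$. When~\eqref{eq:rows} fails, use $\theta_\h\le1$.
\end{proof}

Together, the two bounds confine every ranked kernel to the same hyperbolic cross.

\begin{theorem}\label{thm:lower}
Let $0<\varepsilon<1/4$, $r=\varepsilon^3(\log M)/100$, and $M\ge M_0(\varepsilon)$. Let $d$ be arbitrary, $\mu$ be ranked by $\sigma$, $\lambda\ge0$, and $m\le M^{1-4\varepsilon}$. Then every $f\in L_2(\T^d)$ satisfies
\[
\sum_{|\h|_0\le r,\ w_r^\sigma(\h)>M^{1-2\varepsilon}}|\hat f(\h)|^2\le4\err_m(f;\mu,\lambda)^2 .
\]
If also $m\le2^{r-1}$, then $\|f_{>r}\|^2$ may be added to the left side.
\end{theorem}
\begin{proof}
By~\eqref{eq:learn}, it suffices to show $\E\theta_\h\le1/2$ for the frequencies concerned. Let $\h$ occur in the sum. Take $F$ from Lemma~\ref{lem:blocks}, let $n$ be its width, and put $H=\prod_{k\in\supp\h}|h_k|$. Then $|F|=nH>M^{1-2\varepsilon}$.

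Suppose $n\ge M^\varepsilon$. With $q=\lceil8/\varepsilon\rceil$, both $m^{2/q}$ and $q^{2r}$ are at most $M^{\varepsilon/4}$. Lemma~\ref{lem:wide} gives
\[
\E\theta_\h\le C_qM^{\varepsilon/4}\big(M^{-2\varepsilon}+M^{-3\varepsilon/4}\big)^{1/2}\le2C_qM^{-\varepsilon/8}.
\]
Suppose instead $n<M^\varepsilon$, so that $H>M^{1-3\varepsilon}$. With $R=\lceil4/\varepsilon\rceil$, we have $(4R)^r\le M^{\varepsilon/2}$. Lemma~\ref{lem:tall} applies with $y\le M^{-\varepsilon/2}$ and gives $\E\theta_\h\le\e^R/M+\exp(54M^{-\varepsilon/2})-1$. Both bounds are below $1/2$ for $M\ge M_0(\varepsilon)$.

For the last claim, the $2^{|\h|_0}$ sign changes of $\h$ have the same expected learnability. The trace bound gives $\E\theta_\h\le m2^{-|\h|_0}\le1/2$ when $|\h|_0>r$.
\end{proof}

\section{Weight learning: algorithm and theory}\label{sec:learning}
We now show that a TSK learns a slightly larger hyperbolic cross, for the best ranking. Fix $\alpha\ge1$ and $0<\varepsilon<1/4$, and put
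\[
r=\frac{\varepsilon^3}{100}\log M,\qquad N=M^{1-\varepsilon},\qquad\lambda_M=\e^{-4r}N^{-2\alpha},\qquad p=\frac{2+\varepsilon}{4\alpha}\le\frac9{16}.
\]

\subsection{The algorithm}
In~\eqref{eq:tsk}, take the characteristic function $\phi(x)=\zeta(2\alpha)^{-1}\sum_{j\ge1}j^{-2\alpha}\cos(2\pi jx)$. The TSK then has spectrum
\begin{equation}\label{eq:spec}
\mu_\Sig(\h)=\prod_{k\notin\supp\h}(1-\Sigma_k)\prod_{k\in\supp\h}\frac{\Sigma_k}{2\zeta(2\alpha)|h_k|^{2\alpha}} .
\end{equation}
Write $\|\cdot\|_\Sig$ for its norm and $\bs K_\Sig$ for its kernel matrix. Define the \emph{budget set} and the \emph{universal factors} of a ranking by
\[
\mc B=\Big\{\Sig\in[0,1]^d\colon\sum_{k=1}^d\Sigma_k^p\le\frac{3r}\varepsilon\Big\},\qquad\Sigma_k^\sigma=\frac12\min\Big\{1,\frac r{\sigma(k)}\Big\}^{2\alpha}.
\]
Algorithm~\ref{alg} differs from the procedure of~\cite{DW} in two places. It imposes the budget, and it includes the ridge parameter in the objective. The objective is continuous and $\mc B$ is compact, so a measurable global minimizer exists. Any such minimizer may be used.

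\begin{algorithm}[htb]
\caption{TSK learning under a budget}\label{alg}
\begin{flushleft}
\textbf{Inputs}: Samples $\{(\x^i,f(\x^i))\}_{i=1}^M$, parameters $\alpha$ and $\varepsilon$, optionally a ranking $\sigma$\\
\textbf{Outputs}: Factors $\Sig^*$, approximation $f^*$
\end{flushleft}
\begin{algorithmic}[1]
\State If a ranking is given, set $\Sig^*=\Sig^\sigma$
\State Otherwise, choose $\Sig^*\in\argmin_{\Sig\in\mc B}\bs f^\ct(\bs K_\Sig+M\lambda_M\bs I)^{-1}\bs f$
\State Return $f^*=\argmin_v\|f-v\|_M^2+\lambda_M\|v\|_{\Sig^*}^2$
\end{algorithmic}
\end{algorithm}

The budget limits the effective dimension of the kernel, while leaving room for the whole hyperbolic cross.

\begin{lemma}\label{lem:budget}
Every $\Sig\in\mc B$ satisfies
\begin{equation}\label{eq:effdim}
\sum_\h\big(\mu_\Sig(\h)/\lambda_M\big)^p\le S\coloneqq M^{1-\varepsilon/4}.
\end{equation}
For every ranking $\sigma$, we have $\Sig^\sigma\in\mc B$ and
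\begin{equation}\label{eq:dominate}
\lambda_M/\mu_{\Sig^\sigma}(\h)\le\big(w_r^\sigma(\h)/N\big)^{2\alpha}\qquad\text{whenever }|\h|_0\le r .
\end{equation}
\end{lemma}
\begin{proof}
Let $s=2\alpha p=1+\varepsilon/2$, so that $\zeta(s)\le s/(s-1)\le3/\varepsilon$. By~\eqref{eq:spec},
\[
\sum_\h\mu_\Sig(\h)^p\le\prod_k\big(1+2\zeta(s)\Sigma_k^p\big)\le\e^{18r/\varepsilon^2}.
\]
Also $\lambda_M^{-p}\le\e^{4r}N^s\le\e^{4r}M^{1-\varepsilon/2}$. Since $\e^{22r/\varepsilon^2}\le M^{\varepsilon/4}$, this proves~\eqref{eq:effdim}.

Comparison with an integral gives $\sum_k\min\{1,r/k\}^t\le rt/(t-1)$ for $t>1$. The case $t=s$ shows $\Sig^\sigma\in\mc B$. The case $t=2$ shows $\sum_k\Sigma_k^\sigma\le r$, and hence $\prod_k(1-\Sigma_k^\sigma)\ge\e^{-2r}$. As $4\zeta(2\alpha)<\e^2$, formula~\eqref{eq:spec} yields $\mu_{\Sig^\sigma}(\h)\ge\e^{-4r}w_r^\sigma(\h)^{-2\alpha}$ for $|\h|_0\le r$.
\end{proof}

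\subsection{Finite-data error bound}
The error is governed by the quantity
\[
\mc R_\sigma(f)\coloneqq\sum_{|\h|_0\le r}\min\big\{1,w_r^\sigma(\h)/N\big\}^{2\alpha}|\hat f(\h)|^2+\|f_{>r}\|^2 .
\]
The target does not have to belong to any of the RKHSs.

\begin{theorem}\label{thm:upper}
Let $M\ge M_0(\alpha,\varepsilon)$, let $f\in L_2(\T^d)$, and let $\sigma$ be a ranking. Suppose that one of the following holds:
\begin{itemize}
\item[(a)] Algorithm~\ref{alg} is given the ranking $\sigma$, and $d$ is arbitrary;
\item[(b)] Algorithm~\ref{alg} is given no ranking, and $\log d\le M^{\varepsilon/5}$.
\end{itemize}
Then $\E\|f-f^*\|^2\le43\,\mc R_\sigma(f)$.
\end{theorem}
\begin{proof}
Write $\lambda=\lambda_M$. Let $\mc S=\{\Sig^\sigma\}$ in case (a) and $\mc S=\mc B$ in case (b).

\textbf{One event for all factors:}
Put $Q=M^3/\lambda\le M^{2\alpha+4}$. Let $\Lambda$ be the set of $\h$ such that $\mu_\Sig(\h)\ge1/Q$ for some $\Sig\in\mc S$. By~\eqref{eq:spec}, these frequencies have order at most $\log_2Q$ and entries of modulus at most $Q$. In case (a), they involve only inputs of rank at most $rQ$. In both cases, $\log|\Lambda|\le C_\alpha M^{\varepsilon/5}\log^2M$. For large $M$, Theorem~\ref{thm:rip} therefore applies with $4S$ in place of $S$. Call the resulting event $\mc E$. It fails with probability at most $2\exp(-cM^{\varepsilon/4}/4)$.

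\textbf{The error on this event:}
Let $f_0$ be the part of $f$ with $|\h|_0\le r$ and $w_r^\sigma(\h)\le N$. Put $J=\|f-f_0\|_M^2+\lambda\|f_0\|_{\Sig^\sigma}^2$. By~\eqref{eq:dominate}, $\|f-f_0\|^2\le\E J\le\mc R_\sigma(f)$. By~\eqref{eq:krr} and the choice of $\Sig^*$,
\begin{equation}\label{eq:basic}
\|f-f^*\|_M^2+\lambda\|f^*\|_{\Sig^*}^2\le J .
\end{equation}
Consider $v=f^*-f_0$ and the spectrum $\nu=\mu_{\Sig^*}+\mu_{\Sig^\sigma}$. The Cauchy--Schwarz inequality at each frequency gives
\[
W\coloneqq\lambda\|v\|_\nu^2\le\lambda\|f^*\|_{\Sig^*}^2+\lambda\|f_0\|_{\Sig^\sigma}^2 .
\]
From~\eqref{eq:effdim} we obtain
\[
\sum_\h\frac{\nu(\h)}{\nu(\h)+\lambda}\le2S,\qquad\sum_{\h\notin\Lambda}\frac{\nu(\h)}\lambda\le2SM^{-3(1-p)}\le2 .
\]
Split $v=v_1+v_2$ into its frequencies inside and outside $\Lambda$. Two more applications of Cauchy--Schwarz give
\[
\|\hat v_1\|_{\ell_1}^2\le2S\big(\|v_1\|^2+W\big),\qquad\|v_2\|_\infty^2\le2W .
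\]
If $\|v_1\|^2>W$, then $\|\hat v_1\|_{\ell_1}^2\le4S\|v_1\|^2$, and on $\mc E$ we have $\|v_1\|^2\le2\|v_1\|_M^2\le4\|v\|_M^2+8W$. The final bound is trivial if $\|v_1\|^2\le W$. Together with~\eqref{eq:basic}, it shows
\[
\|v\|^2\le4\|v\|_M^2+10W\le8\|f-f^*\|_M^2+8\|f-f_0\|_M^2+10W\le20J .
\]
So $\|f-f^*\|^2\le2\|f-f_0\|^2+40J$ on $\mc E$. This event contributes at most $42\,\mc R_\sigma(f)$ to the expectation.

\textbf{The remaining event:}
Since $\mu_\Sig\le1$, comparison with the zero function gives $\|f^*\|^2\le\|f^*\|_{\Sig^*}^2\le\|f\|_M^2/\lambda$. The event $\mc E$ is invariant under a common shift of the points. Averaging over the shift shows $\E[1_{\mc E^c}\|f\|_M^2]=\mathbb P(\mc E^c)\|f\|^2$. For large $M$, the complement of $\mc E$ thus contributes at most
\[
4\lambda^{-1}\mathbb P(\mc E^c)\|f\|^2\le N^{-2\alpha}\|f\|^2\le\mc R_\sigma(f).\qedhere
\]
\end{proof}

\subsection{Comparison with all ranked kernels}
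Theorems~\ref{thm:lower} and~\ref{thm:upper} involve the same function $w_r^\sigma$. Combining them gives the main result.

\begin{theorem}\label{thm:main}
Let $M\ge M_0(\alpha,\varepsilon)$, let $\mu$ be ranked by $\sigma$, and assume (a) or (b) of Theorem~\ref{thm:upper}. For every $f\in L_2(\T^d)$, every $\lambda\ge0$, and every $m\le M^{1-4\varepsilon}$,
\[
\E\|f-f^*\|^2\le172\,\err_m(f;\mu,\lambda)^2+43\,\|f_{>r}\|^2+43\,M^{-2\alpha\varepsilon}\|f\|^2 .
\]
If also $m\le2^{r-1}$, the middle term can be omitted.
\end{theorem}
\begin{proof}
In the sum defining $\mc R_\sigma(f)$, the frequencies with $w_r^\sigma(\h)\le M^{1-2\varepsilon}$ carry a factor of at most $M^{-2\alpha\varepsilon}$. Theorem~\ref{thm:lower} bounds the contribution of the others, together with $\|f_{>r}\|^2$ if $m\le2^{r-1}$. Now apply Theorem~\ref{thm:upper}.
\end{proof}

In case (b), the algorithm does not depend on $\sigma$. We may then take the infimum over all ranked kernels and ridge parameters, separately for each $f$. The last term decays like any prescribed power of $M$ once $\alpha$ is large enough. Also, $2^r$ is a fixed power of $M$. So even with arbitrary interactions, the product structure costs at most a polynomial increase in the sample size, up to that last term.

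Theorem~\ref{thm:upper} also gives rates in weighted spaces whose weights the algorithm never sees.

\begin{corollary}\label{cor:spaces}
Let $\mu$ be ranked by $\sigma$, and suppose that its $n$th largest value is at most $A^2n^{-2\rho}$ for all $n$, where $0<\rho\le\alpha$. Under the assumptions of Theorem~\ref{thm:upper},
\[
\E\|f-f^*\|^2\le43\Big(A^2M^{-2(1-\varepsilon)\rho}+\sup_{|\h|_0>r}\mu(\h)\Big)\|f\|_\mu^2 .
\]
\end{corollary}
\begin{proof}
For $|\h|_0\le r$, Lemma~\ref{lem:blocks} gives $\mu(\h)\le A^2w_r^\sigma(\h)^{-2\rho}$. The case $\h=\bs0$ is immediate. Hence $\mu(\h)\min\{1,w_r^\sigma(\h)/N\}^{2\alpha}\le A^2N^{-2\rho}$. Insert this into $\mc R_\sigma(f)$.
\end{proof}

If the spectrum decays superexponentially in the order, uniformly in $d$, the supremum decays faster than every power of $M$. This holds, for instance, for POD weights $(|\bs u|!)^a\prod_{k\in\bs u}ck^{-b}$ with $b>a\ge0$. The rate is then optimal up to the factor $1-\varepsilon$ whenever $n^{-2\rho}$ is the true order of the spectrum, since even randomized methods cannot beat $M^{-\rho}$ on the unit ball~\cite{N}.

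\section{Case studies}\label{sec:cases}
In this section, a \emph{product kernel} is one with spectrum $\prod_k\mu_k(h_k)$, where each $\mu_k$ is even and $\mu_k(0),\mu_k(1)>0$. This covers TSKs with factors in $(0,1)^d$ and periodized Gaussian ARD kernels. With $a_k=\log(\mu_k(0)/\mu_k(1))$, we have
\begin{equation}\label{eq:cost}
\mu(\h)=\mu(\bs0)\exp\Big(-\sum_{k\in\supp\h}a_k\Big)\qquad\text{for }\h\in\{0,\pm1\}^d .
\end{equation}
All block sets below have $H_i=1$.

\subsection{Parametric diffusion}
Quantities of interest for uniformly elliptic problems with affine parameters $\y\in[-1,1]^d$ satisfy factorial derivative bounds~\cite{KSS}. If the $k$th term of the diffusion coefficient has size $\mc O(k^{-\beta})$, these read
\begin{equation}\label{eq:pde}
|\partial^{\bs\nu}U(\y)|\le A\,|\bs\nu|!\prod_k(Bk^{-\beta})^{\nu_k}\qquad\text{for all }\bs\nu\in\N_0^d .
\end{equation}
The factorial is what motivates POD and SPOD weights. We use periodic parameters, as in~\cite{KKKNS}.

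\begin{proposition}\label{prop:pde}
Let $U$ satisfy~\eqref{eq:pde} with $\beta>1$, and let $f(\x)=U(\cos2\pi x_1,\dots,\cos2\pi x_d)$. Let $0<\rho<\beta-1/2$ and $\rho\le\alpha$. Under the assumptions of Theorem~\ref{thm:upper}, with $\sigma$ the identity,
\[
(\E\|f-f^*\|^2)^{1/2}\le CAM^{-(1-\varepsilon)\rho},
\]
where $C$ does not depend on $d$ or $M$.
\end{proposition}
\begin{proof}
Fix an integer $a>\rho+1/2$. Let $\h$ have support $\bs u$ of size $\ell\ge1$, and put $t_k=\ell k^{-\beta}$. Differentiate $f$ exactly $a$ times in each variable of $\bs u$. The chain rule produces derivatives of $U$ with $\bs\nu\in[a]^{\bs u}$, for which $|\bs\nu|!\le(a\ell)^{|\bs\nu|}$. Integration by parts gives
\[
|\hat f(\h)|\le A\prod_{k\in\bs u}C|h_k|^{-a}\max\{t_k,t_k^a\}.
\]
For every $z\ge1$, it follows that
\begin{equation}\label{eq:product}
\sum_{|\h|_0=\ell}(2z)^\ell w_\ell(\h)^{2\rho}|\hat f(\h)|^2\le A^2\prod_{k\ge1}\Big(1+Cz\max\{1,k/\ell\}^{2\rho}\max\{t_k,t_k^a\}^2\Big).
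\end{equation}
Choose $\tau\in(1/\beta,1)$. We have $\log(1+Cz\max\{t,t^a\}^2)\le C't^\tau$ for all $t>0$. So the factors with $k\le\ell$ contribute $\mc O(\ell^\tau)$ to the logarithm of the product. The others contribute at most $Cz\sum_{k>\ell}(k/\ell)^{2\rho}t_k^2=\mc O(\ell^{3-2\beta})$. Both terms are $o(\ell)$. Dividing by $2^\ell$ and summing over $\ell$ gives
\[
\sum_{\h\ne\bs0}z^{|\h|_0}w_{|\h|_0}(\h)^{2\rho}|\hat f(\h)|^2\le C_zA^2 .
\]
Since $|\hat f(\bs0)|\le A$ and $w_r\le w_\ell$ for $\ell\le r$, we obtain $\mc R_\sigma(f)\le(1+C_z)A^2(N^{-2\rho}+z^{-r})$. Take $z=\exp(200\rho/\varepsilon^3)$.
\end{proof}

The simplest example comes from a diffusion coefficient that is constant in space. It is
\[
f_d(\x)=\Big(1-2c\sum_{k=1}^dk^{-\beta}\cos2\pi x_k\Big)^{-1},\qquad0<2c\,\zeta(\beta)<1,
\]
and it satisfies the hypothesis of Proposition~\ref{prop:pde} uniformly in $d$. All terms of its geometric series have nonnegative Fourier coefficients, so
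\begin{equation}\label{eq:coef}
\hat f_d(\bs1_{\bs u})\ge|\bs u|!\prod_{k\in\bs u}ck^{-\beta}.
\end{equation}
For $d\ge2M$, the main effects alone show that its best $M$-term trigonometric approximation has error at least of order $M^{1/2-\beta}$. Proposition~\ref{prop:pde} comes arbitrarily close to this rate with factors that change with $M$. The next theorem shows that they have to change.

\begin{theorem}\label{thm:fixed}
Let $\beta>1$, $\rho>\beta-1$, and $A>0$. There is a dimension $d$ with the following property. For every product kernel on $\T^d$, there is an $m$ such that $\err_m(f_d;\mu,\lambda)>Am^{-\rho}$ for all $\lambda\ge0$.
\end{theorem}
\begin{proof}
The dimension is chosen at the end. Suppose that a product kernel has no such $m$. Let $a_1^*\le\dots\le a_d^*$ be the sorted numbers from~\eqref{eq:cost}. Fix $\tau\in(0,1)$ and $\rho'$ with $\beta-1<\rho'<\tau\rho$.

\textbf{Inequalities forced by the rate:}
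We claim that there is an $n_0$, independent of $d$ and of the kernel, such that
\begin{equation}\label{eq:trade}
n^{-\rho'k}\le\ell!\,\big(c(2j)^{-\beta}\big)^\ell\quad\Longrightarrow\quad k\,a_{kn}^*>\ell\,a_j^*
\end{equation}
for all integers $n\ge n_0$, $1\le k\le d/n$, $1\le j\le d/2$, and $0\le\ell\le j$.

Suppose that the conclusion fails. Choose $\bs u\subseteq[2j]$ of size $\ell$ that avoids the first $j$ inputs in the sorted order. Then $\sum_{i\in\bs u}a_i\ge\ell a_j^*\ge ka_{kn}^*$. Split the first $kn$ inputs in the sorted order into $k$ blocks of size $n$. By~\eqref{eq:cost}, $\mu\ge\mu(\bs1_{\bs u})$ on the resulting block set. Take $m=\lceil n^{\tau k}\rceil$ and fix an integer $q>4/(1-\tau)$. For $n\ge n_0$, Lemma~\ref{lem:wide} gives
\[
\E\theta_{\bs1_{\bs u}}\le C_qn^{2k/q}\big(2n^{-(1-\tau)k}+(q^2/n)^k\big)^{1/2}\le\tfrac12 .
\]
By~\eqref{eq:learn}, \eqref{eq:coef}, and the premise of~\eqref{eq:trade}, the error is at least $\frac12n^{-\rho'k}$ for every $\lambda$. This exceeds $Am^{-\rho}$ if $n_0$ is large, contrary to our assumption.

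\textbf{The inequalities are inconsistent:}
Taking $\ell=0$ and $k=1$ shows that $a_j^*>0$ for $j\ge n_0$. Choose $\vartheta\in(0,1)$ and an integer $b\ge2$ with $\rho'\vartheta(b-1)/b>\beta-1$. Take $\ell=j$, $n=j^{b-1}$, and $k=\lfloor\vartheta j/b\rfloor$. The right side of the premise has logarithm $-(\beta-1)j\log j+\mc O(j)$, so the premise holds for large $j$. Since $kn\le j^b$,
\begin{equation}\label{eq:growth}
a_{j^b}^*>(b/\vartheta)\,a_j^*\qquad\text{for all large }j\text{ with }j^b\le d .
\end{equation}
Now choose $t\in\N$ so large that $(b/\vartheta)^t\ge k_0\coloneqq\lceil3\beta b^t/\rho'\rceil$. Let $j$ be a large square, $J=j^{b^t}$, and $d=2J$. Iterating~\eqref{eq:growth} gives $a_J^*>k_0a_j^*$.

Apply~\eqref{eq:trade} once more, with $J$ in place of $j$ and with $\ell=1$, $n=\sqrt j$, and $k=k_0$. For large $j$, we have $n^{-\rho'k_0}\le J^{-3\beta/2}\le c(2J)^{-\beta}$ and $k_0n\le j$. This gives $k_0a_j^*>a_J^*$, a contradiction.
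\end{proof}

A minimizer of the population norm $\|f_d\|_\Sig$ over $(0,1)^d$, as studied in~\cite{DW}, does not depend on the sample size. It therefore cannot attain a dimension-independent rate above $\beta-1$.

The exponent $\beta-1$ is sharp. For $r\ge1$, the fixed factors $\frac12k^{-2\alpha}$ are no larger than the universal ones. Lemma~\ref{lem:budget} and case (a) of Theorem~\ref{thm:upper} thus hold for them, with $w_1$ in place of $w_r$. Using $w_1$ in~\eqref{eq:product} replaces $\max\{1,k/\ell\}$ by $k$. For $\rho<\beta-1$ and $\tau\in(1/(\beta-\rho),1)$, the logarithm of the product is then at most $C'\sum_k(k^\rho t_k)^\tau=o(\ell)$. So Proposition~\ref{prop:pde} holds for these fixed factors when $\rho<\beta-1$.

\subsection{Ranking by total Sobol' indices}
The total Sobol' index of $x_k$ is proportional to $\sum_{h_k\ne0}|\hat f(\h)|^2$. Since only a ranking is needed, one might sort these indices and skip the optimization. This can fail even if the indices are known exactly.

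\begin{proposition}\label{prop:sobol}
Fix $\ell\ge2$ and let $f=\chi_{\bs1_{[\ell]}}+2\sum_{k=\ell+1}^d\chi_{\bs e_k}$. As $d\to\infty$, every kernel ranked by decreasing total Sobol' index has $\err_m(f;\mu,\lambda)\ge1-o(1)$ for all $m\le d^{\ell-1}$ and $\lambda\ge0$. Algorithm~\ref{alg}, given no ranking and $M=d^3$ samples, has $\E\|f-f^*\|^2\to0$.
\end{proposition}
\begin{proof}
The first $\ell$ inputs have the smallest indices and are ranked last. Form $\ell$ blocks of size $\lfloor d/\ell\rfloor-1$ from the other inputs. Then $\mu\ge\mu(\bs1_{[\ell]})$ on the block set. Lemma~\ref{lem:wide} with $q=5\ell$ gives $\E\theta_{\bs1_{[\ell]}}=\mc O(d^{-1/10})$, and~\eqref{eq:learn} proves the first claim.

For large $d$, we have $r\ge\ell$, and all frequencies of $f$ satisfy $w_r(\h)\le d$. Also $\|f\|^2\le4d$ and $N\ge d^{9/4}$. Theorem~\ref{thm:upper} bounds the mean squared error by $172\,d^{-3/2}$.
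\end{proof}

\subsection{Interactions of logarithmic order}
Our last example shows that high-order interactions can make product structure polynomially expensive.

\begin{proposition}\label{prop:order}
Fix $\delta\in(0,1/2)$. For $n=4^\ell$ and $d=2^{\ell+1}$, there are a function $f$ and a ranked kernel for which interpolation from $\lceil n^{1+\delta}\rceil$ samples has root mean squared error $o(1)$ as $\ell\to\infty$. Every product kernel has $\err_m(f;\mu,\lambda)\ge1-o(1)$ for all $m\le n^{3/2-\delta}$ and $\lambda\ge0$.
\end{proposition}
\begin{proof}
Let $\Lambda$ consist of all $\h\in\{0,\pm1\}^d$ whose support is either a pair or a subset of $[2\ell+2]$ of size $2\ell$. Put $f=\sum_{\h\in\Lambda}\chi_\h$. The indicator of $\Lambda$ is a ranked spectrum, and $\|f\|^2=|\Lambda|=\mc O(\ell^2n)$. The interpolant for this spectrum is an orthogonal projection of $f$. By Theorem~\ref{thm:rip} with $S=|\Lambda|$, it equals $f$ outside an event of probability $\mc O(\exp(-n^{\delta/2}))$. This proves the first claim.

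Given a product kernel, let $\h\in\Lambda$ maximize $\sum_{k\in\supp\h}a_k$, and call the maximum $T$. Relabel the first $2\ell+2$ inputs so that their $a_k$ are nondecreasing. Then
\[
2(a_2+a_4+\dots+a_{2\ell})\le a_2+a_3+\dots+a_{2\ell+1}\le T .
\]
Since $\Lambda$ contains all pairs, at most one input has $a_j>T/2$. For $\ell\ge4$, we can thus choose a set $B$ of $2^\ell$ inputs $j>2\ell+2$ with $a_j\le T/2$. Let $F$ consist of all sums
\[
\bs e_j+\g^1+\dots+\g^\ell,\qquad j\in B,\quad\g^i\in\{\pm\bs e_{2i-1},\pm\bs e_{2i}\}.
\]
Then $|F|=n^{3/2}$, $F\cap(-F)=\emptyset$, and $\mu\ge\mu(\h)$ on $F$ by~\eqref{eq:cost}. Moreover, $|D|\le|2^{-\ell}\sum_{j\in B}\chi_{\bs e_j}|$, so $\|D\|_{L_{2q}}^2\le q^2/\sqrt n$. Lemma~\ref{lem:wide} with $q>6/\delta$ gives $\E\theta_\h\to0$. Apply~\eqref{eq:learn}.
\end{proof}

For small $\varepsilon$ and large $\alpha$, this shows that the term $\|f_{>r}\|^2$ cannot simply be deleted from case (a) of Theorem~\ref{thm:main}.

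\section{Conclusion and outlook}
For periodic approximation from uniform random samples, $d$ product factors come arbitrarily close to every algebraic rate that a ranked kernel attains on a target whose interactions decay superexponentially in their order. Richer weights and individual length scales bring no better exponent. What has to be learned is a ranking of the inputs, and norm minimization under a budget performs as well as the bound for the best one. The factors must be allowed to change with the sample size.

These results concern exponents. The threshold $M_0$ in our proofs is far beyond practical sample sizes, so they do not predict which kernel wins a given experiment. With a known ranking, Algorithm~\ref{alg} needs $\mc O(dM^2)$ evaluations of $\phi$ and one linear solve. Without one, we assume a global minimizer and give no efficient method for finding it. The lower bounds do not cover designed points or competitors tuned on their own sample. It also remains open which power of the sample size product kernels need when interactions of all orders matter. Theorem~\ref{thm:main} and Proposition~\ref{prop:order} show that it is finite and, for factors chosen before sampling, at least $3/2$.

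\end{document}
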